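# The Price of Foolproof Cooperation under Private Rewards and Partial Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when, and how fast, self-interested agents can learn to cooperate in an unknown repeated finite-horizon stochastic game, if they see states and actions but only their own noisy rewards. The game is invariant under a known group, which divides the players into classes. Each class has a threat level, at least its minimax value. The goal is either the largest *sum* of payoffs that respects these levels, or the largest *minimum* gain over them. Suppose that every class has at least two members. We give algorithms, using neither messages nor shared randomness, whose regret in self-play and whose gain from any unilateral deviation over $T$ stages are $\tilde O(T^{3/4})$ for the sum and $\tilde O(T^{2/3})$ for the minimum. Both exponents are optimal whenever there are at least two classes. If some class has a single member, no sublinear guarantee is possible. The exponent $3/4$ is caused by privacy, since with public rewards the sum costs $\tilde O(T^{2/3})$. Our bounds concern stages played, not computation.

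## 1. Introduction

A profile of learning algorithms is a learning equilibrium if, whichever game of a given set is played, no agent profits in the long run from replacing its algorithm (Brafman and Tennenholtz, 2004). Jacq et al. (2020) used this notion to obtain cooperation in stochastic games. Their Foolproof Cooperative Learning (FCL) learns the joint policy with the largest total reward, rotates the roles, and retaliates for a finite time against defectors. FCL needs players who are all interchangeable, see each other's rewards and communicate. It comes with no rate.

Many populations, such as buyers and sellers, are only partly symmetric, and rewards are often private. This creates two difficulties. Rotating roles does not settle the division of reward between classes, so a player may profit from misreporting what it earns. Also, a defector who refuses to explore keeps the others from learning what would hurt it. With private rewards, learning equilibria exist for fully symmetric matrix games (Brafman and Tennenholtz, 2005) and can fail to exist without symmetry (Brafman and Tennenholtz, 2004).

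We treat every symmetry group. The *price* of an algorithm profile is the larger of its regret in self-play and the gain available to a single deviator. Regret is measured against the benchmarks of Section 3. For a group with at least two classes, the best worst-case price is as follows, up to logarithms and factors polynomial in the size of the game.

| | Sum of payoffs | Minimum gain |
|---|---|---|
| Every class has at least two members | $T^{3/4}$ | $T^{2/3}$ |
| Some class has one member | $T$ | $T$ |

In a fully symmetric game the two objectives coincide, and FCL is built on that fact. With two classes they have different prices. When two plans have nearly the same total reward but favor different classes, a lie too small to be told from noise can move a large amount of reward.

We contribute (1) an algorithm that attains both rates in unknown stochastic games, with all coordination carried by observed actions, and (2) matching lower bounds, which hold even in matrix games with unrestricted communication.

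## 2. Definitions and Notations

There are $N\ge2$ players. A stage lasts $H$ steps. The finite state set $\mathcal S$ is divided into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. Player $i$ has a finite set $\mathcal A_i$ of at least two actions. Let $Z=\mathcal S\times\prod_i\mathcal A_i$ and $d=|Z|$, so that $N,H,|\mathcal S|\le d$.

At a pair $z\in Z$, the next state and a reward vector in $[0,1]^N$ are drawn from a fixed law, with transition probabilities $P(\cdot|z)$ and mean rewards $r_i(z)$. Stages are repeated forever. Players observe states, actions and their own rewards. They know neither $P$ nor $r$.

A *policy* $\pi$ maps states to distributions over joint actions. It is a *product* policy if the players randomize independently, and *pure* if nobody randomizes. Let $q_\pi(z)$ be the probability that $\pi$ visits $z$ in a stage. Let $x_t\in\{0,1\}^Z$ mark the pairs visited in stage $t$. The payoff of player $i$ is $X_i(T)=\sum_{t\le T}\langle x_t,r_i\rangle$.

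**Definition 1 ($G$-symmetric game).** Let a finite group $G$ act on the players, on each layer of states, and on actions through bijections $\mathcal A_i\to\mathcal A_{gi}$. It acts on joint actions by $(ga)_{gi}=ga_i$. A game is $G$-symmetric if, for all $g,i,z,s'$,
$$P(gs'|gz)=P(s'|z),\qquad r_{gi}(gz)=r_i(z).$$

The players know this group action and share a tie-breaking convention. Since $G$ may move states, the definition covers grid games in which a reflection exchanges the players.

The orbits of players are called *classes*, and distinct members of one class are *peers*. For $f:Z\to\mathbb R$, let $f^G(z)=|G|^{-1}\sum_gf(gz)$. For a class $O$, put
$$r_O=\frac1{|O|}\sum_{j\in O}r_j,\qquad U_O(\pi)=\langle q_\pi,r_O\rangle .$$
Then $r_i^G=r_O$ for every $i\in O$. Writing $g\pi$ for the image of $\pi$ under $g$, we have
$$\langle q_\pi,f^G\rangle=|G|^{-1}\sum_g\langle q_{g\pi},f\rangle. \tag{1}$$
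Thus rotating $\pi$ through $G$ pays $U_O(\pi)$ to each member of $O$, as in Theorem 1 of Jacq et al.

We write $a\lesssim b$, or $a=\tilde O(b)$, when $a\le C(d\ln 2T)^Cb$ for an absolute constant $C$.

## 3. Cooperation and retaliation

The minimax value of player $i$ for a reward $u:Z\to\mathbb R$ is
$$\mathrm{val}_i(u)=\min_{\pi_{-i}}\max_{\pi_i}\langle q_{\pi_i,\pi_{-i}},u\rangle,$$
where $\pi_{-i}$ ranges over product policies of the other players.

Punishers who cannot see $r_i$ must allow for several ways in which the reward of a class might be shared among its members. Let $\mathcal F_i$ be the linear space of functions $f$ that are invariant under the stabilizer of $i$ and satisfy $f^G=0$. For $f\in\mathcal F_i$, the function $r_O+f$ is the reward of $i$ after a symmetric redistribution inside its class $O$.

**Definition 2 (Threat level).** For a class $O$ and any $i\in O$,
$$w_O=\max\{\mathrm{val}_i(r_O+f): f\in\mathcal F_i,\ \|f\|_\infty\le2\}.$$

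By symmetry this does not depend on $i$. The constant 2 is the one our retaliation needs. For a player without peers, $w_O$ is the ordinary minimax value. The following facts are proved in Appendix A.

**Lemma 1.**

1. $w_O\ge\mathrm{val}_i(r_i)$ for $i\in O$.
2. Some policy $\pi$ satisfies $U_O(\pi)\ge w_O$ for all classes at once.
3. If the players outside $O$ have a $G$-invariant product policy that keeps $U_O\le c$ whatever the members of $O$ do, then $w_O\le c$.

The two cooperative benchmarks are
$$W^*=\max\Big\{\sum_O|O|\,U_O(\pi):\ U_O(\pi)\ge w_O\text{ for all }O\Big\},\qquad m^*=\max_\pi\min_O\big(U_O(\pi)-w_O\big).$$
By Lemma 1, $W^*$ is well defined and $m^*\ge0$. With a single class, the threat level plays no role, and both benchmarks are met by the egalitarian payoff of FCL. Proposition 1 will show that ordinary minimax values cannot replace the threat levels in $W^*$.

## 4. Learning algorithm

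A learning algorithm maps a player's observations to a distribution over its next action.

### 4.1 Multi-agent learning

Fix $T\ge2$ and put $L=4\ln(4dT)$ and $B=20Hd\sqrt{LdH}$. A *run* is a sequence of at most $T$ stages over which the players keep statistics. Before stage $t$ of a run, let $n_t(z)$ be the number of visits to $z$ and let $\hat P_t(\cdot|z)$ be the empirical transition law. Put
$$\beta_t(z)=\min\big\{1,\sqrt{L/n_t(z)}\big\}.$$
At an unvisited pair, $\beta_t=1$ and $\hat P_t$ is an arbitrary law.

**Reports.** Whenever a count $n(z)$ reaches a power of two, the run pauses at the end of the stage. Each player announces the mean of its own rewards at $z$, rounded to the nearest multiple of $1/T$. It does so in binary, one bit per stage, through its first action. Announcements are clipped to $[0,1]$.

Pause stages are not part of the run, and their data are discarded. There are at most $d(1+\log_2T)^2$ of them per run. Let $\rho_{i,t}(z)$ be the latest report of player $i$, initially $0$.

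**Team play.** Suppose that a function $u_t:Z\to[-2,2]$ is determined by the public history before stage $t$. To hold down the total of $u_t$ against player $i$, the other players compute, backwards from $V_t=0$ after the last layer,
$$Q_t(z)=\max\{-2H,\ u_t(z)+\hat P_tV_t(z)-2Hd\,\beta_t(z)\},\qquad V_t(s)=\min_{\sigma}\max_{a_i}\mathbb E_{a_{-i}\sim\sigma}Q_t(s,a). \tag{2}$$
Here $\sigma$ ranges over product distributions, and each of these players follows its own factor of the minimizer. If there is no opponent, they minimize over joint actions and obtain a pure policy. In that case $\mathrm{val}_i(u)$ below is read as $\min_\pi\langle q_\pi,u\rangle$.

**Lemma 2.** In every run, $\sum_{\tau\le t}\langle x_\tau,\beta_\tau\rangle\le B\sqrt t$. Moreover, with probability at least $1-1/T$, the following hold for all $t$.

1. Every entry of $\hat P_t(\cdot|z)$, and every truthful report $\rho_{j,t}(z)$, is within $\beta_t(z)$ of its true value.
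2. If the players other than $i$ have followed (2), then, whatever $i$ does,
$$\sum_{\tau\le t}\langle x_\tau,u_\tau\rangle\le\sum_{\tau\le t}\mathrm{val}_i(u_\tau)+B\sqrt t.$$

This is a standard optimism argument, given in Appendix B.

### 4.2 Learning equilibrium

Fix a game and an algorithm profile. Let $\mathbb E$ denote expectation in self-play, and $\mathbb E'$ expectation when player $i$ alone switches to an algorithm $A_i'$. This algorithm may be tailored to the game. Define
$$\mathrm{Gain}(T)=\max_i\sup_{A_i'}\big(\mathbb E'X_i(T)-\mathbb EX_i(T)\big),$$
$$\mathrm{Reg}_{\rm sum}(T)=TW^*-\mathbb E\sum_iX_i(T),\qquad \mathrm{Reg}_{\min}(T)=\mathbb E\max_{O,\ i\in O}\big(T(w_O+m^*)-X_i(T)\big).$$

**Definition 3 (Price).** For either objective, the price of the profile is $\max\{\mathrm{Gain}(T),\mathrm{Reg}(T)\}$.

If the price is $o(T)$ in every game of a set, then no deviation raises a long-run average payoff, and self-play attains the objective. The profile is then a cooperative learning equilibrium for that set.

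## 5. Peer-checked cooperative learning

Peer-checked Cooperative Learning (PCL) plays epochs of lengths $2,4,8,\dots$ and forgets everything between epochs. In particular, every retaliation is finite. An epoch of length $T$ uses $n=\lceil T^\kappa\rceil$, $\varepsilon=T^{\kappa-1}$ and the following parameters.

| Objective | $\kappa$ | $n_0$ | $\varphi(y)$ |
|---|---|---|---|
| Sum | $3/4$ | $\lceil36HL\sqrt T\rceil$ | $y-\varepsilon e^{-y/\varepsilon}$ |
| Minimum | $2/3$ | $0$ | $-e^{-y/\varepsilon}$ |

Let $b_t=\beta_t^G$. The report of a class is $\rho_{O,t}=\rho_{i,t}^G$, where $i$ is its first member. For $p\in[0,1]^Z$, let
$$\mathrm{Ent}(p)=\sum_zp(z)(1-\ln p(z))\in[0,d].$$

**Algorithm 1: one epoch of PCL.** Play stops after $T$ stages, pauses included.

1. **Explore.** Start a run. For $n$ stages, follow (2) with no opponent and $u_t=-\beta_t-\mathbf 1\{n_t<n_0\}$.

2. **Freeze a model.** Let $\hat P,\beta,b,\rho_O$ be the values at the end of exploration.
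   - Put $\chi(z)=1$ if every $gz$ has been visited at least $n_0$ times, and $\chi(z)=0$ otherwise.
   - Define the substochastic kernel $\underline P(s'|z)=|G|^{-1}\sum_g\big(\hat P(gs'|gz)-\beta(gz)\big)_+$.
   - Let $p_\pi$ be the vector of visit probabilities of $\pi$ under $\underline P$, where lost mass ends the stage. These vectors form a $G$-invariant polytope $\mathcal P$, whose vertices come from pure policies.
   - Compute $\hat w_O$ as in Definition 2, with $\langle p_\pi,\chi\rho_O+f\rangle$ in place of $\langle q_\pi,r_O+f\rangle$.

3. **Cooperate.** Continue the run. At each stage $t$:
   - Mark a class as *disputed* for the rest of the epoch if two of its members satisfy $|\rho_{i,t}^G-\rho_{j,t}^G|>2b_t$ at some pair.
   - Give each undisputed class the *score*
   $$y_O(p)=\langle p,\chi\rho_{O,t}\rangle-\hat w_O+2\delta+\varepsilon\,\mathrm{Ent}(p), \tag{3}$$
   where $\delta=10Hd\alpha$ and $\alpha=(dn_0+2B\sqrt n)/n$.
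   - Let the *plan* $p_t$ maximize $\sum_{O\text{ undisputed}}|O|\,\varphi(y_O(p))$ over $\mathcal P$. If every class is disputed, maximize $\mathrm{Ent}$.
   - Play a pure policy $\pi_t$ minimizing $\langle D_{t-1},p_\pi\rangle$, where $D_{t-1}$ is the sum of $p_{\pi_\tau}-p_\tau$ over earlier cooperation stages.

   For the minimum objective, disputes, scores and the plan are computed only at the first cooperation stage.

4. **Retaliate.** As soon as a player $i\in O$ departs from a pure policy prescribed in step 1 or 3, finish the stage and start a new run. For the rest of the epoch, the others follow (2) against $i$ with
$$u_t=\frac1{|O|-1}\sum_{j\in O\setminus\{i\}}\rho_{j,t}-\beta_t+f_t .$$
Here $f_1=0$, and $f_{t+1}$ is the Euclidean projection of $f_t+2\sqrt{d/(Ht)}\,x_t$ onto $\mathcal F_i\cap[-1,1]^Z$.

**Theorem 1.** Suppose that every player has a peer. In every $G$-symmetric game and for every $T$, the price of PCL is $\tilde O(T^{3/4})$ for the sum and $\tilde O(T^{2/3})$ for the minimum. If all rewards are public, a variant has price $\tilde O(T^{2/3})$ for the sum.

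The proof is in Appendix D. In step 4, the punishers hold down the rewards of the defector's peers, which they can learn. Meanwhile $f_t$ keeps the defector from doing better than those peers.

Lies are controlled by two properties of the plan, proved in Appendix C. The plan is unique by strict concavity, and is therefore $G$-invariant. The first property limits the influence of a class on its own score.

**Lemma 3.** Let $p$ be the plan for a family of scores of the form (3). Let $p'$ be the plan after one score $y_O$ is removed, or is replaced by another score $y_O'$. Put $\Delta=y_O(p')-y_O(p)$.

1. If $y_O$ is removed, then $\Delta\le0$.
2. If $y_O'-y_O$ is a constant of absolute value at most $s$, then $\Delta\le s$.
3. For the minimum objective, if $|y_O'-y_O|\le s$ on $\mathcal P$, then $\Delta\le s+2\varepsilon$.

Part 1 is the reason that one peer is enough: when two peers disagree, nobody needs to decide who lied. Part 3 has no analogue for the sum. There we use the second property, which bounds the effect of errors by their size on the pairs that the *perturbed* plan visits. A lie that moves the plan therefore also produces the samples that limit it.

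**Lemma 4.** Let $p$ and $p'$ be the plans for scores $y_O$ and $y_O'=y_O+\langle\cdot,e_O\rangle$, on the same set of classes. Suppose that $|e_O(z)|\le\nu(z)\le\varepsilon/2$ for all $O$ and $z$. Then
$$\|p'-p\|_1\le\frac{10H}{\varepsilon}\sqrt{\langle p',\nu^2\rangle}.$$

The bound does not require any policy to exceed the threat levels strictly. This is the reason for placing the entropy inside each score.

## 6. Lower bounds

In this section $G$ is any permutation group of the players with at least two classes. We use matrix games ($H=1$) with actions $\{0,1,2\}$, on which $G$ only permutes the players. The worst-case price is the supremum over all such $G$-symmetric games. The algorithms may exchange messages and share randomness freely.

**Theorem 2.** For every algorithm profile:

1. The worst-case price of the sum is at least $T^{3/4}/\big(27N(\ln T)^{1/4}\big)$, for $T\ge12N$.
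2. The worst-case price of the minimum is at least $T^{2/3}/64$.
3. If some player has no peer, both are at least $c_NT$, where $c_N>0$ depends only on $N$.

The proof is in Appendix E. In its games the threat levels equal the minimax values, so the bounds do not depend on the details of Definition 2. Together, Theorems 1 and 2 show that, for either objective, a group of player symmetries guarantees a sublinear price exactly when it fixes no player.

Finally, some increase of the minimax values is unavoidable.

**Proposition 1.** Suppose that some class $O$ has $k\ge2$ members. If minimax values replace threat levels in $W^*$, then the worst-case price of the sum is at least $T/(4k+4)$.

*Proof.* Take two games, indexed by a code $c\in\{1,2\}$. A member of $O$ who plays $0$ earns $1/(2k)$, unless all its peers play $c$. All other rewards in $O$ are zero. Players outside $O$ earn $1$ if no member of $O$ plays $0$, and $0$ otherwise. Every minimax value is zero.

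Suppose that the price is at most $\gamma T$ in both games. A stage in which a member of $O$ plays $0$ loses at least $1/2$ of total reward. So each member earns at most $\gamma T/k$ in self-play.

Now let one member stay silent and always play $0$. What the others observe does not depend on $c$, so in one of the two games this member earns at least $T/(4k)$. Hence $\gamma\ge1/(4k)-\gamma/k$. ∎

## 7. Related work

Brafman and Tennenholtz (2004) introduced efficient learning equilibrium. They proved existence with public rewards, and showed that it can fail with private ones. The closest positive result with private rewards is for fully symmetric matrix games (Brafman and Tennenholtz, 2005). Tennenholtz and Zohar (2009) study congestion games. Lee and Hung (2026) study stochastic games with symmetry inside teams, aiming at equilibria of the game rather than of the learning algorithms.

Tossou et al. (2019) obtained the exponent $2/3$ for egalitarian regret in two-player matrix games with public rewards. Our $\mathrm{Reg}_{\min}$ follows their definition, and Theorem 2(2) is a version of their lower bound for partly symmetric games. Theorem 1 shows that private rewards and incentives leave this exponent unchanged when everyone has a peer. We know of no earlier counterpart of the exponent $3/4$.

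Hörner, Lovo and Tomala (2011) characterize belief-free equilibrium payoffs when players receive their information at the outset. Their joint rationality constraint is the need to deter a liar who cannot be identified. Lemma 3(1) meets it through a participation property, in the sense of Moulin (1988).

Matching an opponent without seeing payoffs is due to Feldman, Kalai and Tennenholtz (2010). Ablin and Cohen (2025) extend it to two-player symmetric Markov games by running gradient descent on a hypothetical payoff, a form of Blackwell's (1956) approachability. Our sequence $f_t$ uses their device.

The exploration step draws on R-max (Brafman and Tennenholtz, 2002) and on reward-free exploration (Jin et al., 2020). Equation (2) is optimistic value iteration, as in Bai and Jin (2020). Deriving approximate truthfulness from a smoothed choice rule goes back to McSherry and Talwar (2007). Differentiating in the bias of a coin, as we do in Theorem 2(1), also underlies the lower bound for reproducible learning of Impagliazzo et al. (2022).

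## 8. Conclusion

Foolproof cooperation survives the loss of full symmetry, public rewards and communication channels, provided that each player has a peer. With several classes, the choice of objective determines the rate.

Our results assume a known group, observed actions and a single deviator. PCL solves minimax problems over product distributions, and we make no claim about its running time. We do not claim that $w_O$ is the lowest enforceable level in every game, or that our rates are optimal for a single class. The price of the product of gains is left open.

## Appendix A. Proof of Lemma 1

For part 1, take $f=r_i-r_O$.

For part 2, choose in each class $O$ a member $i$ and a function $f$ attaining $w_O$. Define $u_{gi}(z)=(r_O+f)(g^{-1}z)$. This is well defined because $r_O+f$ is invariant under the stabilizer of $i$. The rewards $(u_j)$ are $G$-symmetric.

Every finite game has a Nash equilibrium that is invariant under all its symmetries (Nash, 1951, Theorem 2). Apply this backwards through the layers. At one state of each orbit of states, choose an equilibrium of the one-step game with continuation values that is invariant under the stabilizer of that state. Transport it by $G$ to the rest of the orbit. The continuation values stay symmetric, so we obtain an invariant product policy $\sigma$ that is an equilibrium for $(u_j)$.

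Since $q_\sigma$ is invariant and $i$ plays a best response,
$$U_O(\sigma)=\langle q_\sigma,u_i^G\rangle=\langle q_\sigma,u_i\rangle\ge\mathrm{val}_i(u_i)=w_O.$$

For part 3, fix the given policy of the outsiders and repeat the construction for the members of $O$ alone. This gives $w_O\le U_O(\sigma)\le c$. ∎

## Appendix B. Proof of Lemma 2

A pair is visited at most once per stage. If it is visited $m$ times, it contributes at most $3\sqrt{Lm}$ to $\sum_\tau\langle x_\tau,\beta_\tau\rangle$. By Cauchy–Schwarz, the total is at most $3\sqrt{LdHt}\le B\sqrt t$.

By Hoeffding's inequality, the mean of the first $m$ samples of a $[0,1]$ variable is within $\frac12\sqrt{L/m}$ of its expectation, except with probability $2e^{-L/2}$. There are $d$ pairs, at most $2d$ transition indicators and rewards per pair, and $T$ values of $m$. The total failure probability is at most $1/(4T)$. A report uses at least $n_t(z)/2$ samples, and rounding adds at most $1/(2T)\le\frac14\sqrt{L/n_t(z)}$. This proves part 1.

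On that event, $|(\hat P_t-P)V(z)|\le2Hd\,\beta_t(z)$ whenever $|V|\le2H$. Backward induction shows that $Q_t$ is at most the true minimax action value for $u_t$. Hence $V_t(s_1)\le\mathrm{val}_i(u_t)$. Also, $|Q_t|\le2H$ always holds, and on the event,
$$u_t\le Q_t-PV_t+4Hd\,\beta_t.$$
Summing along the trajectory $(z_h)$ of stage $t$ gives
$$\langle x_t,u_t\rangle\le V_t(s_1)+4Hd\langle x_t,\beta_t\rangle+\sum_h\xi_h,\qquad \xi_h=Q_t(z_h)-V_t(s_h)+V_t(s_{h+1})-PV_t(z_h).$$
We have $|\xi_h|\le8H$. The conditional mean of $\xi_h$ is at most zero, because $i$ does not see the current draws of the others. By Azuma's inequality, the sum of the $\xi_h$ over the first $t$ stages is at most $8H\sqrt{LHt}$ for all $t$, except with probability $Te^{-L/2}\le1/(4T)$. The two error terms add up to at most $B\sqrt t$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

For both objectives, $\varphi'>0$, $\varphi''<0$ and $|\varphi''|\le\varphi'/\varepsilon$. Let $p$ be a plan, and put $\lambda_K=|K|\varphi'(y_K(p))$ for each class $K$ in the family. The scores are concave, so moving slightly from $p$ toward any $\tilde p\in\mathcal P$ shows that
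$$\sum_K\lambda_K\big(y_K(\tilde p)-y_K(p)\big)\le0. \tag{4}$$
Define $\lambda_K'$ in the same way for the plan $p'$ and its own scores, with $\lambda_O'=0$ if $O$ is removed.

**Proof of Lemma 3.** Add (4) for $p$, tested at $p'$, to (4) for $p'$, tested at $p$. A class $K\ne O$ contributes $(\lambda_K-\lambda_K')(y_K(p')-y_K(p))$, which is nonnegative because $\varphi'$ decreases. If $O$ is removed, we obtain $\lambda_O\Delta\le0$, which is part 1. Otherwise,
$$\lambda_O\Delta\le\lambda_O'\Delta',\qquad \Delta'=y_O'(p')-y_O'(p).$$
In part 2, $\Delta'=\Delta$. If $\Delta>s$, then $y_O'(p')>y_O(p)$, so $\lambda_O'<\lambda_O$, a contradiction. In part 3, if $\Delta>s+2\varepsilon$, then $\Delta'\le3\Delta$ and $\lambda_O'<e^{-2}\lambda_O$, again a contradiction. ∎

**Proof of Lemma 4.** We may assume that the family is nonempty. Let $h=\|\sqrt{p'}-\sqrt p\|_2$ and $\sigma^2=\langle p',\nu^2\rangle$. Put $\Lambda=\sum_K\lambda_K$ and $\Lambda'=\sum_K\lambda_K'$.

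By (4), $p$ maximizes $\sum_K\lambda_Ky_K$, which is an affine function plus $\Lambda\varepsilon\,\mathrm{Ent}$. The entropy has infinite slope at zero, so $p$ is positive on every coordinate that does not vanish on all of $\mathcal P$. First-order optimality and the inequality $t\ln t-t+1\ge(\sqrt t-1)^2$ give
$$\sum_K\lambda_K\big(y_K(p)-y_K(p')\big)\ge\Lambda\varepsilon h^2 .$$
Add the corresponding inequality for $p'$. With $a_K=y_K(p)$ and $a_K'=y_K'(p')$, the result is
$$(\Lambda+\Lambda')\varepsilon h^2\le\sum_K\Big[-(\lambda_K-\lambda_K')(a_K'-a_K)+(\lambda_K-\lambda_K')\langle p',e_K\rangle+\lambda_K'\langle p'-p,e_K\rangle\Big].$$

The function $\ln\varphi'$ is decreasing and $(1/\varepsilon)$-Lipschitz. Therefore
$$(\lambda_K-\lambda_K')(a_K'-a_K)\ge\varepsilon\frac{(\lambda_K-\lambda_K')^2}{\lambda_K+\lambda_K'}.$$
Completing the square bounds the first two terms in the bracket by $(\lambda_K+\lambda_K')\langle p',\nu\rangle^2/(4\varepsilon)$. Since $p'$ has mass at most $H$, we have $\langle p',\nu\rangle^2\le H\sigma^2$.

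For the third term, use $|p'-p|\le2\sqrt{p'}\,|\sqrt{p'}-\sqrt p|+(\sqrt{p'}-\sqrt p)^2$. This gives $\langle|p'-p|,\nu\rangle\le2\sigma h+\varepsilon h^2/2$. Dividing by $\Lambda+\Lambda'$,
$$\varepsilon h^2\le\frac{H\sigma^2}{4\varepsilon}+2\sigma h+\frac{\varepsilon h^2}2 .$$
Hence $\varepsilon h\le5\sqrt H\sigma$. Finally, $\|p'-p\|_1\le2\sqrt H\,h$ by Cauchy–Schwarz. ∎

## Appendix D. Proof of Theorem 1

Fix an epoch of length $T$ and a player $i\in O$ who may deviate. Note that $\alpha,\delta\lesssim\varepsilon$ and $\varepsilon T=T^\kappa$.

**Step 1: a good event.** Let $\omega$ consist of the trajectories and all rewards of the $n$ exploration stages when everyone complies. The exploration policies do not depend on reports. We can therefore draw $\omega$ in advance and let play follow it until $i$ first departs from a prescribed action. Its law does not depend on the algorithm of $i$.

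Similarly, let $\tilde x_t$ be the trajectory that cooperation stage $t$ has if everyone complies. It equals $x_t$ unless $i$ departs in that stage. The vectors $\tilde x_t-q_{\pi_t}$ are martingale differences. By Azuma's inequality, with probability at least $1-1/T$, all their partial sums satisfy
$$\Big\|\sum_\tau(\tilde x_\tau-q_{\pi_\tau})\Big\|_\infty\le\sqrt{LT}. \tag{5}$$
Assume (5), and assume the conclusions of Lemma 2 for $\omega$, for the first run and for the retaliation run. This event has probability at least $1-4/T$. Its complement changes expected payoffs by at most $4H$.

**Step 2: the frozen model.** During exploration, $-u_t$ decreases with $t$, and $\sum_t\langle x_t,-u_t\rangle\le B\sqrt n+dn_0$. Let $J$ be the indicator of the pairs visited fewer than $n_0$ times by the end of exploration. Lemma 2 gives $\langle q_\pi,\beta+J\rangle\le\alpha$ for every $\pi$. Since $1-\chi\le dJ^G$, equation (1) yields
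$$\langle q_\pi,b\rangle\le\alpha,\qquad\langle q_\pi,1-\chi\rangle\le d\alpha.$$
Entrywise, $P(s'|z)-2b(z)\le\underline P(s'|z)\le P(s'|z)$. The mass lost in a stage is thus at most $2d\alpha$, and
$$p_\pi\le q_\pi,\qquad\|q_\pi-p_\pi\|_1\le2Hd\alpha\le\delta. \tag{6}$$
Consequently, if $\rho\in[0,1]^Z$, $|\rho-r_K|\le3b$ and $\|f\|_\infty\le2$, then
$$|\langle p_\pi,\chi\rho+f\rangle-\langle q_\pi,r_K+f\rangle|\le6Hd\alpha+3\alpha+d\alpha\le\delta. \tag{7}$$

A class of truthful players is never disputed. Every class contains a truthful player, so an undisputed class $K$ satisfies
$$|\rho_{K,t}-r_K|\le3b_t\le3b. \tag{8}$$
By (7), it also satisfies $|\hat w_K-w_K|\le\delta$. Put $\eta=4\delta+\varepsilon d\lesssim\varepsilon$. Whether its score (3) uses its report or the true $r_K$, we have for all $\pi$
$$U_K(\pi)-w_K\le y_K(p_\pi)\le U_K(\pi)-w_K+\eta. \tag{9}$$

**Step 3: ideal plans.** For the sum, let $\bar p_t$ be the plan obtained at stage $t$ when each $\rho_{K,t}$ in (3) is replaced by $r_K$, keeping the disputes and the numbers $\hat w_K$. For the minimum, let $\bar p_t=p_t$. Write $\bar p_t=p_{\bar\pi_t}$.

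Let $p^\circ=p_{\pi^\circ}$ be this ideal plan when all classes are included and all exploration reports are truthful. In a given game, $\pi^\circ$ depends only on $\omega$. In self-play, $\bar p_t=p^\circ$ for all $t$.

Player $i$ can affect $\bar p_t$ only through its own class. It can have $O$ removed. For the sum, it can also shift $\hat w_O$ by at most $2\delta$. For the minimum, it can also change $y_O$ by at most $\eta$, by (9). Lemma 3 covers all three cases, and with (9) it gives
$$U_O(\bar\pi_t)\le U_O(\pi^\circ)+2\eta+2\varepsilon. \tag{10}$$

We next show that $\pi^\circ$ nearly attains the objective. Let $\pi^*$ attain the benchmark, and write $y_K^\circ=y_K(p^\circ)$.

For the minimum, comparison with $p_{\pi^*}$ gives $\sum_K|K|e^{-y_K^\circ/\varepsilon}\le Ne^{-m^*/\varepsilon}$. By (9),
$$U_K(\pi^\circ)\ge w_K+m^*-\varepsilon\ln N-\eta\quad\text{for all }K. \tag{11}$$

For the sum, all scores are nonnegative at $p_{\pi^*}$. The same comparison gives
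$$\sum_K|K|\big(y_K^\circ-\varepsilon e^{-y_K^\circ/\varepsilon}\big)\ge W^*-\sum_K|K|w_K-N\varepsilon\ge-N\varepsilon.$$
By (9),
$$\sum_K|K|U_K(\pi^\circ)\ge W^*-N(\varepsilon+\eta). \tag{12}$$
Since $y_K^\circ\le H+\eta$, the comparison also gives $\varepsilon e^{-y_K^\circ/\varepsilon}\le N(H+\eta+\varepsilon)$, so $-y_K^\circ\lesssim\varepsilon$. For both objectives, therefore,
$$w_O\le U_O(\pi^\circ)+\tilde O(\varepsilon). \tag{13}$$

**Step 4: play follows the ideal plans.** In this step, sums range over any initial segment of the cooperation stages completed before a departure.

The choice of $\pi_t$ ensures $\langle D_{t-1},p_{\pi_t}-p_t\rangle\le0$. Hence $\|D_t\|_2^2\le\|D_{t-1}\|_2^2+2H$, and $\|D_t\|_2\le\sqrt{2HT}$.

We claim that $\sum_t\|p_t-\bar p_t\|_1\lesssim T^\kappa$. Only the sum objective needs an argument. By (8) and the choice of $n_0$, Lemma 4 applies with $\nu=3\chi b_t\le\varepsilon/2$. Since $b_t^2\le(\beta_t^2)^G$, and $p_t$ and $\chi$ are invariant,
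$$\|p_t-\bar p_t\|_1\le\frac{30H}\varepsilon\sqrt{\langle p_t,\chi\beta_t^2\rangle}.$$
Fix $z$ with $\chi(z)=1$, and let $M_t=\sum_{\tau\le t}p_\tau(z)$. By the bound on $D_{t-1}$, then (6), then (5),
$$1+M_t\le2+\sqrt{2HT}+\sqrt{LT}+n_t(z)\le2n_t(z),$$
where the last inequality uses $n_t(z)\ge n_0$. It follows that
$$\sum_tp_t(z)\beta_t(z)^2\le2L\sum_t\frac{p_t(z)}{1+M_t}\le2L\ln(1+T)\le L^2.$$
Summing over $z$ and applying Cauchy–Schwarz gives
$$\sum_t\|p_t-\bar p_t\|_1\le30HL\sqrt{dT}/\varepsilon\lesssim T^{3/4},$$
which proves the claim.

By invariance, $\langle p_t,r_i\rangle=\langle p_t,r_O\rangle$. We now pass successively from $x_t$ to $q_{\pi_t}$, $p_{\pi_t}$, $p_t$, $\bar p_t$ and $q_{\bar\pi_t}$:
$$\Big|\sum_t\big(\langle x_t,r_i\rangle-U_O(\bar\pi_t)\big)\Big|\le d\sqrt{LT}+\sqrt{2dHT}+2\delta T+\sum_t\|p_t-\bar p_t\|_1\lesssim T^\kappa. \tag{14}$$

**Step 5: retaliation.** Let $\bar r$ be the average of $r_j$ over the peers of $i$. Both $\bar r-r_O$ and $r_i-\bar r$ belong to $\mathcal F_i\cap[-1,1]^Z$. The peers report truthfully, so
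$$u_t\le\bar r+f_t\le u_t+2\beta_t.$$
By Definition 2, $\mathrm{val}_i(u_t)\le\mathrm{val}_i(\bar r+f_t)\le w_O$.

On a convex set of diameter at most $R$, with gradients of norm at most $\Gamma$, projected gradient ascent with steps $R/(\Gamma\sqrt t)$ has regret at most $\frac32R\Gamma\sqrt\ell$ after $\ell$ rounds (Zinkevich, 2003; Hazan, 2016, Theorem 3.1). Here $R=2\sqrt d$ and $\Gamma=\sqrt H$. Comparing with the point $r_i-\bar r$ gives $\sum_{t\le\ell}\langle x_t,r_i-\bar r-f_t\rangle\le B\sqrt\ell$. Together with Lemma 2, the first $\ell$ retaliation stages satisfy
$$\sum_{t\le\ell}\langle x_t,r_i\rangle\le\ell w_O+4B\sqrt\ell. \tag{15}$$

**Step 6: conclusion.** Exploration, pauses and the stage of departure take $\tilde O(T^\kappa)$ stages. Consider the first $t\le T$ stages of the epoch.

- Under any deviation, (10) and (13)–(15) bound the payoff of $i$ by $tU_O(\pi^\circ)+\tilde O(T^\kappa)$.
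- In self-play, (14) shows that every member of every class $K$ receives at least $tU_K(\pi^\circ)-\tilde O(T^\kappa)$.

The law of $\pi^\circ$ is the same in both cases, so the expected gain is $\tilde O(T^\kappa)$. Inequalities (11) and (12) give the same bound on the regrets.

These bounds hold whatever happened in earlier epochs, because compliant players ignore them. Summing over the geometrically growing epochs proves the first claim.

With public rewards, use the version for the minimum, but with the function $\varphi$ of the sum, and replace reports by the observed means. No player can alter the plan, so $p_t=\bar p_t=p^\circ$ and (10) is trivial. Inequalities (12) and (13) rely only on (9). The rest of the proof then applies with $\kappa=2/3$. ∎

## Appendix E. Proof of Theorem 2

Fix a class $O$ with $k<N$ members, and call the other players outsiders.

**Part 1.** Consider the following game, for $\theta\in[\frac14,\frac34]$.

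- If everyone plays $1$, each member of $O$ receives $1/k$ times its own independent Bernoulli$(\theta)$ variable.
- If everyone plays $2$, each outsider receives $1/(2(N-k))$.
- All other rewards are zero.

Every threat level is zero by Lemma 1, since the players outside any class can play $0$. Hence $W^*=\max\{\theta,\frac12\}$.

Draw the Bernoulli variables of member $j$ in advance, as a tape $\zeta_j\in\{0,1\}^T$. Given the tapes, let $\psi(\zeta)$ be the expected fraction of the $T$ stages in which everyone plays $1$. The function $\psi$ does not depend on $\theta$. Put $\mu(\theta)=\mathbb E_\theta\psi$.

Suppose that the worst-case price is at most $\gamma T$. We may assume $0<\gamma\le1/16$. The regret bound forces $\mu(\frac12+4\gamma)\ge\frac34$ and $\mu(\frac12-4\gamma)\le\frac14$. So for some $\theta\in[\frac14,\frac34]$,
$$\mu'(\theta)\ge\frac1{16\gamma}. \tag{16}$$

Fix this $\theta$, and let $\psi_j(\zeta_j)=\mathbb E_\theta[\psi\mid\zeta_j]$. Member $j$ can ignore its real rewards and run its algorithm on a tape that maximizes $\psi_j$. It then earns $(\theta/k)T\max\psi_j$ instead of $(\theta/k)T\mu(\theta)$. Hence the variable
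$$Y_j=\max\psi_j-\psi_j(\zeta_j)\in[0,1]$$
has mean at most $4k\gamma$.

Let $S_j=\sum_t(\zeta_{j,t}-\theta)$. Differentiating the product measure gives
$$\theta(1-\theta)\mu'(\theta)=\sum_j\mathbb E[\psi S_j]=-\sum_j\mathbb E[Y_jS_j].$$
By Hoeffding's inequality, $S_j<-\sqrt{T\ln T}$ has probability at most $T^{-2}$. Therefore $-\mathbb E[Y_jS_j]\le4k\gamma\sqrt{T\ln T}+1/T$. Using $\theta(1-\theta)\ge3/16$ and (16),
$$\frac1{16\gamma}\le22k^2\gamma\sqrt{T\ln T}+\frac{6k}T .$$
For $T\ge12N$, the last term is at most $\frac12\le\frac1{32\gamma}$. Thus $\gamma\ge(T\ln T)^{-1/4}/(27k)$.

**Part 2.** Consider the following game.

- If some member of $O$ plays $1$, all members receive one common Bernoulli$(\theta)$ reward, and outsiders receive $0$.
- Otherwise, let $a$ be the fraction of outsiders who play $1$. Members receive $a$, and outsiders receive $1-a$.

By Lemma 1, $w_O=\theta$ and all other threat levels are zero. So $m^*=(1-\theta)/2$.

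Let $M$ count the stages of the first kind, and let $Y$ be the payoff of an outsider. Let $R$ be the random maximum in the definition of $\mathrm{Reg}_{\min}$. The payoffs of a member and an outsider add up to $T-(1-\theta)M$, while their targets add up to $T$. Hence
$$R\ge(1-\theta)M/2,\qquad R\ge|Y-T(1-\theta)/2| .$$

Take $\theta_0=\frac12$ and $\theta_1=\frac12+\Delta$, with $\Delta=T^{-1/3}/4$. Suppose that $\mathbb ER\le T^{2/3}/64$ in both games. The two targets for $Y$ are $T^{2/3}/8$ apart, and $Y$ is the same function of the actions in both games. By Markov's inequality, comparing $Y$ with their midpoint identifies the game with error at most $1/4$. The two laws of play are therefore at total variation distance at least $1/2$.

However, their Kullback–Leibler divergence is at most $3\Delta^2\,\mathbb E_{\theta_0}M\le12\Delta^2T^{2/3}/64<1/2$. This contradicts Pinsker's inequality.

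**Part 3.** Use the games of part 1 with $k=1$, and suppose that the worst-case price is at most $\gamma T$. The single member of $O$ can run its algorithm on a simulated tape of any bias.

For the sum, the regret bound gives $\mu(\frac34)\ge1-4\gamma$ and $\mu(\frac14)\le4\gamma$. Simulating bias $\frac34$ when $\theta=\frac14$ gives $\mu(\frac34)-\mu(\frac14)\le4\gamma$. Hence $\gamma\ge1/12$.

For the minimum, put $c=1/(2(N-1))$ and $\mu^*(\theta)=c/(\theta+c)$. Then $m^*=\theta\mu^*(\theta)=c(1-\mu^*(\theta))$. The regret bound gives $\mu(\frac14)\ge\mu^*(\frac14)-4\gamma$ and $\mu(\frac34)\le\mu^*(\frac34)+\gamma/c$. Simulating bias $\frac14$ when $\theta=\frac34$ gives $\mu(\frac14)-\mu(\frac34)\le4\gamma/3$. Hence
$$(16/3+1/c)\,\gamma\ge\mu^*(\tfrac14)-\mu^*(\tfrac34)>0.\qquad∎$$
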